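# The Average Testing Conjecture for Finite State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherniavsky and Statman conjectured that an average member of a finite class S can be distinguished from the other members with at most log₂|S| tests. The conjecture is known to fail for arbitrary classes. We prove it for reduced, strongly connected machines with n states and at least three output symbols, for all large n. The bound holds under a much stricter accounting, in which every input symbol is charged and the machine can never be reset.

For all alphabets we show that the average length of a shortest checking sequence is Θ(log|S|) = Θ(n log n). For almost every machine, a sequence of this length can be built in deterministic polynomial time.

## Introduction

Cherniavsky and Statman [5] treat testing as a game in which one player presents data until only one member of a class S is consistent with it. They conjecture that the average length AVG(S) of the shortest game is at most log₂|S|. They also name finite state models as the most promising application of their theory. This paper studies the conjecture for those models.

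For a machine, the number of test cases is too generous a measure, since one test case may be arbitrarily long and each new case presupposes a reliable reset. We therefore count the symbols of a single uninterrupted experiment, called a checking sequence. In the worst case its length is at least cubic in the number of states.

We show that on average it is proportional to the number of bits needed to describe the machine. With q ≥ 3 output symbols, it is below 1.52 log_q|S|, and hence below 0.96 log₂|S|. With two output symbols we obtain the conjectured bound only up to a constant factor.

## Preliminaries

Kushilevitz, Linial, Rabinovich and Saks [9] refuted the general conjecture by showing that AVG(S) can have order √|S|. Average case bounds are known for particular classes, including threshold functions [2] and DNF formulas [10]. In those classes each test stands alone.

Checking sequences go back to Moore [13] and Hennie [8]. Hennie's construction is polynomial when one short word distinguishes all states, and can be exponential otherwise. With a reset, the worst case for n states and p inputs is Θ(pn³) [15, 6]. Without one, Yannakakis and Lee [16] gave a randomized polynomial construction, and a deterministic one was left open [11, 7].

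Typical machines have logarithmic diameter and logarithmic separating words [14, 1], so they admit much shorter experiments. Without a reset, however, the bounds we know of for typical machines lose at least further factors of log n. A typical machine also has no word that distinguishes all its states, because every letter merges many pairs of states without separating them.

Our argument builds on Hennie's method of first counting states and then verifying transitions. The loops that we use for q = 2 are his locating sequences. We add two devices:

* Each hard-to-identify state is paired with its own easily identified state. An implementation can omit the first only by duplicating the second.
* The experiment is ordered so that almost every transition is followed by a long identifying word at most once.

We use McDiarmid's bounded differences inequality [12] and three other published results. Fix p ≥ 2, and let ν be the root in (0,1) of 1 − ν = e^{−pν}. For p = 2 we have ν = 0.7968…, and ν increases with p.

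**(F1)** [16] Every reduced, strongly connected machine with n states and p inputs has a checking sequence of length O(n⁴ log n).

**(F2)** [4] In a uniformly random transition table with N = ⌈n/ν⌉ states and p inputs, exactly n states are accessible from the first state with probability Θ(N^{−1/2}).

**(F3)** [3] Choose an accessible n-state transition table uniformly, and make its states accepting independently with a fixed probability in (0,1). The resulting automaton is minimal with probability bounded away from zero.

## Definitions

Fix p ≥ 2 input letters and q ≥ 2 output letters. A *machine* assigns a next state and an output to every pair (state, input letter). Such a pair is a *transition*. We write sx for the state reached from s by the word x. The outputs produced along the way form the *response* of s to x. A machine is *reduced* if any two states respond differently to some word.

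Let S_n be the class of reduced, strongly connected machines with n states and an initial state, taken up to isomorphism. Logarithms are binary unless a base is shown. Implied constants may depend on p and q.

**Definition 1:** Let A ∈ S_n. A machine B *passes* a word x if some state of B responds to x as the initial state of A does. The word is a *checking sequence* for A if every passing machine with at most n states is isomorphic to A, initial states aside. Let L_n be the average over S_n of the length of a shortest checking sequence.

Put

β = 1 − e^{−ν/(q−1)},  κ = 1 + (β + max(0, β − 0.14))/(p − 1).

**Theorem 1.** We have log|S_n| = (p−1)n log n + O(n), and:

1. L_n ≥ (1 − o(1)) log_{pq}|S_n|.
2. L_n = O(log|S_n|).
3. If q ≥ 3, then L_n ≤ (κ + o(1)) log_q|S_n|.

For all but a fraction O(n^{−5}) of S_n, a deterministic polynomial time algorithm finds a checking sequence of length O(n log n). When q ≥ 3, it achieves the coefficient κ + γ for any fixed γ > 0.

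Suppose q ≥ 3. Then β < 0.394, and β < 0.329 if p = 2. Hence **κ < 1.52** in every case. Also κ ≤ 1 + 2/((p−1)(q−1)). For fixed p, the ratio of the bounds in parts 1 and 3 therefore tends to 1 as q grows.

To play the game of [5], identify a machine with the set of pairs (input word, last output). These sets can be made finite by imposing a sufficiently large bound on word length.

**Corollary 2.** If q ≥ 3 and n is large, then both L_n and AVG(S_n) are at most 0.96 log₂|S_n|.

Proof: We have 1.52/log₂3 < 0.96. After Player 1 plays the prefixes of a checking sequence, Player 2 can only change the initial state. At most n − 1 further plays exclude those choices. ∎

For the construction, fix distinct input letters a and b, a constant 0 < ε ≤ 1/1000, and an integer constant r ≥ 1/ε to be chosen later. Set

N = ⌈n/ν⌉,  ℓ = ⌈(1+ε) log_q N⌉,  k = ⌈2ε log_q N⌉,

u = a^{ℓ+4r},  w = ba^k.

Thus u is a long word and w a short one. For large n, w is a prefix of bu, k ≥ 2r, and |u| ≤ 3 log N.

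**Definition 2:** States with the same response to a^ℓ form a *block*. A state t is

* *solitary* if it is alone in its block, and *ambiguous* otherwise;
* *exceptional* if two members of its block have the same response to w;
* *deep* if t = sa^r for some s;
* *guarded* if ta^j is solitary for some r ≤ j ≤ 2r;
* *plain* if it is not exceptional and both t and tb are guarded;
* a *candidate* if it is solitary, plain and not deep.

A transition whose letter is not a is a *side transition*.

## Typical Machines

**Definition 3:** A machine in S_n is *typical* if it has the following properties. The constant C depends only on p and q.

* **(T1)** Its diameter is at most C log n, and any two states are separated by a word of length at most C log n.
* **(T2)** In-degrees are at most log N. At most log⁵N states reach any given state by words a^j with j ≤ |u|. Blocks have at most log⁸N members.
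* **(T3)** From any set of at least n/log¹⁰N states, all but εn states can be reached within √(log n) steps.
* **(T4)** At most (β+ε)n states are ambiguous, and at most n^{1−ε/2} are exceptional. The squares of the block sizes sum to at most Cn.
* **(T5)** At most εn states are deep. At most εn paths of length 0, 1 or 2 end in an unguarded state.
* **(T6)** There are at least 0.2n candidates. If q ≥ 3, at least 0.41n candidates are entered by a side transition, and at least 0.14n by two or more.

We show that almost all machines are typical. Let R be an N-state machine whose next states and outputs are chosen independently and uniformly. Let G be the part of R accessible from the first state. An event is *overwhelming* if it fails with probability N^{−ω(1)}.

**Lemma 3.** Overwhelmingly, R satisfies the bounds in (T2) for every choice of the letter a.

Proof: The in-degree bound is a binomial tail estimate.

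Backward exploration along a-transitions is dominated by a branching process Z_j with offspring distribution Bin(N,1/N). Let J = |u|. Starting from θ = 1/(4J), the first J iterates of θ ↦ e^θ − 1 stay at most 1/(2J). Hence E exp(Z_j/(4J)) ≤ 2 for j ≤ J. Overwhelmingly, all these generations have size at most log³N, which gives the second bound.

Given that bound, the a-path of length ℓ from a state meets at most 3 log⁶N such paths. A block with more than log⁸N members would therefore contain h = ⌊(log²N)/6⌋ members with disjoint paths that are either all simple or all contain a cycle.

The first event has probability at most N^h q^{−ℓ(h−1)} ≤ N^{2−εh}. The second requires h disjoint a-cycles of length at most ℓ, and has probability at most (1 + ln ℓ)^h/h!. ∎

The *boundary* of a set X consists of the states outside X that are entered from X.

**Lemma 4.** For every δ > 0 there is η > 0 such that, overwhelmingly, every set X in R with log N ≤ |X| ≤ (ν−δ)N has a boundary of size at least η|X|.

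Proof: The probability that some set of size x has a boundary smaller than x/4 is at most

binom(N,x) · binom(N,⌊x/4⌋) · (5x/4N)^{2x} ≤ (c(x/N)^{3/4})^x,

where c is absolute. Summing over x proves the claim with constant 1/4 for log N ≤ x ≤ ξN, where ξ > 0 is small.

Suppose a larger set X has a boundary Y with |Y| < ηN. Choose X₀ ⊆ X of size ⌈4ηN⌉. Let X′ be the set reachable from X₀ without entering Y. Its boundary lies in Y, so the first paragraph gives ξN < |X′| ≤ (ν−δ)N.

Fix X₀ and Y, and explore X′. This reveals p|X′| independent uniform targets, which occupy at most |X′| + ηN states. On [ξ, ν−δ], the function 1 − e^{−pz} − z has a positive minimum. For small η, McDiarmid's inequality therefore bounds the probability of this event by e^{−c′N}, with c′ > 0 independent of η.

There are exp(O(η log(1/η))N) choices of X₀ and Y. A sufficiently small η completes the proof. ∎

**Lemma 5.** The probability that G ∈ S_n is at least N^{−3} for large n. Conditioned on this event, G is uniform in S_n. Moreover, log|S_n| = (p−1)n log n + O(n).

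Proof: Each accessible n-state machine occurs as G with probability

(N−1)(N−2)⋯(N−n+1)/(qN)^{pn}.

By (F2), it suffices to show that S_n comprises a fraction Ω(n^{−2}) of these machines.

By (F3), a constant fraction of them are reduced: declare a state accepting if its output on a is a fixed letter. The probability that R has a nonempty closed set of size below log N is at most Σ_{x<log N} binom(N,x)(x/N)^{2x} = O(1/N).

Together with (F2) and Lemmas 3 and 4, this shows that a constant fraction of the accessible machines are reduced, satisfy (T2) for every letter, and have no nonempty closed set of size at most 0.85n. Such a machine has a unique terminal strong component, of size greater than 0.85n.

Fix a spanning tree directed away from its initial state o. At least 0.7n transitions (s,y) have their source in the terminal component and lie outside the tree. Redirecting any one of them to o makes the machine strongly connected.

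If s has no equivalent partner after the change, the new machine is reduced. Indeed, all other states keep their transitions, so states equivalent after the change were equivalent before it.

Suppose s does acquire a partner z. Take blocks with respect to a fixed letter other than y; the change does not affect them. Then z lies in the block of s, and zy lies in the block of o. By (T2), this is possible for only O(log¹⁷N) transitions (s,y).

Some redirection therefore produces a member of S_n. Each member arises from at most pn² machines. ∎

**Lemma 6.** For suitable C and r, all but a fraction O(n^{−5}) of S_n is typical.

Proof: By Lemma 5, it suffices to bound by O(N^{−8}) the probability that G belongs to S_n and is not typical. Lemma 3 gives (T2). Applying Lemma 4 O(log log n) times, with δ small compared with ε, gives (T3).

*Separating words.* We follow [14]. Fix the next-state function and two states s and t. Let E_i be the equivalence relation generated by the pairs (sx,tx) with |x| < i. The two states agree on all words of length at most i exactly when E_i-related states have identical outputs.

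If E_i = E_{i+1}, the relations have stabilized. Inequivalent states that agree up to length h must therefore satisfy at least h independent output equalities. This has probability at most 2^{−h}. Take h = ⌈10 log N⌉.

*Diameter.* Fix s and t, and explore backward from t in layers. During the first O(log N) layers, as long as all have size below N^{0.6}, a layer of size z is followed by one whose size Z′ dominates a binomial variable of mean 1.9z. For z ≥ 1,

E[0.9^{Z′}] ≤ e^{−0.19z} ≤ 0.93 · 0.9^z.

Consequently, except with probability N^{−11}, the exploration dies or reaches a layer of size C′ log N within O(log N) layers. Choose C′ large. By Chernoff's bound, except with probability N^{−11}, the layers then grow by a factor of 1.5 until one has size N^{0.6}.

Now explore √N states forward from s, breadth first. Until the two explorations meet, each new transition hits the last backward layer with probability at least N^{−0.4}. If neither dies, they meet overwhelmingly. Neither dies when s,t ∈ G ∈ S_n, and Lemma 4 bounds the depth of the forward exploration by O(log N). This proves (T1).

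*Exceptional states.* Fix the a-transitions and their outputs, subject to Lemma 3. At most q^{ℓ−k}log⁸N states share a response to a^k. Since b-successors are uniform, a block of R is exceptional with probability O(N^{−ε}log²⁴N). These events are independent across blocks. Chernoff's bound gives the required estimate.

*Concentration.* The remaining estimates concern counts of bounded radius configurations and counts of pairs in a common block. Between any two machines satisfying (T2), each such count changes by at most log^{O(1)}N per differing transition.

Extend the count from these machines to all machines with the same Lipschitz constant, and truncate the extension to the count's polynomial range. By Lemma 3, this changes its expectation by o(1). McDiarmid's inequality shows that the original count is overwhelmingly within N^{2/3} of its expectation. It remains to estimate expectations.

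*Pairs in a block.* Let h be a large constant. Distinct states t and t′ in the same block of R are *near partners* if ta^h = t′a^h, and *far partners* otherwise.

Reveal their a-paths together. The first repetition of a state occurs at step j with probability at most 5j/N. The first j outputs then agree with probability q^{−j}. If there is no repetition, the responses agree with probability q^{−ℓ} ≤ N^{−1−ε}. Thus the expected number of partners is O(N), which bounds the sum of squares in (T4).

Both paths close a cycle within h steps with probability O_h(N^{−2}). Outside that event, far partners must satisfy at least h/2 independent output equalities. Their expected number is therefore at most (θ_h + o(1))N, where

θ_h = Σ_j 5j q^{−max(j,h/2)} = O(h²q^{−h/2}).

*Ambiguous states.* The bounded radius neighborhood of a fixed state of R converges to a tree. In this tree, outputs are uniform and each state has, for each letter, an independent Poisson(1) number of further predecessors.

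Call a state *fed* if some path of length h ends there. Its limiting probability ν_h is the probability that a Poisson(p) branching process survives h generations, so ν_h decreases to ν. Every state of G is fed. Hence at most (ν_h − ν + o(1))N fed states lie outside G.

A near partner of t lies in a branch joining the a-path from t at some position j ≤ h. Given the outputs on that path, one such branch contains on average ν_h q^{−j} fed near partners. The number of branches containing at least one is therefore Poisson, with mean at most ν_h/(q−1). It is independent of the predecessors of t.

So t is fed and has a fed near partner with limiting probability at most

ν_h(1 − e^{−ν_h/(q−1)}).

Add the far partners and divide by n/N → ν. For large h, this completes (T4). Without the requirement of being fed, the same calculation shows that t has no near partner with limiting probability at least e^{−1/(q−1)} ≥ 1/e.

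*Guarded and deep states.* Choose a large constant m before choosing h, and put r = mh. Consider the m states ta^r, ta^{r+h}, …, ta^{2r−h}. In the limiting tree, their near partners depend on disjoint branches and outputs. All m have near partners with probability at most (1−1/e)^m.

For j ≤ 2r, the number of pairs merged by a^j is O(r²N). By Cauchy–Schwarz, only O(r√θ_h N) states t are such that ta^j has a far partner. The number of unguarded states in G is thus at most

((1−1/e)^m + O(m²h√θ_h) + o(1))N.

This is an arbitrarily small fraction of N if first m and then h are large. There are O(N) pairs of paths of length at most 2 with a common end. Another application of Cauchy–Schwarz gives the path bound in (T5).

The limiting probability of being deep in R is the probability that a Poisson(1) branching process survives r generations. This tends to zero as r grows, completing (T5).

*Candidates.* In the limiting tree, the number of side transitions entering t from fed states is Poisson((p−1)ν_h). It is independent of the near partners of t.

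Discard the states that have far partners, are entered from fed states outside G, are deep, or are not plain. For large h, the number of candidates entered by at least j side transitions, where j = 1 or 2, is at least

(e^{−1/(q−1)} · Pr[Poisson((p−1)ν) ≥ j]/ν − 3ε)n.

When p = 2, the quotient exceeds 0.689 for j = 1 and 0.238 for j = 2. When p ≥ 3, it exceeds 0.8 and 0.5 respectively. This gives (T6). ∎

## Counting the States

Fix a typical machine A. A word *contains z at s* if z occurs in it at a position where A is in state s.

Give each state t a set H_t of identifying words:

* If t is solitary, H_t = {u}.
* If t is ambiguous but not exceptional, H_t = {u,w}.
* If t is exceptional, H_t consists of u and a shortest word separating t from each other member of its block. Both members of a pair use the same word.

We now specify three kinds of experiment.

**Runs.** Let d(s) be the least number of a-steps leading to s from the target of a side transition. This is finite by strong connectivity. Mark the states in a least populated residue class of d modulo 2r. At most εn states are marked.

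The *runs* are the word u at every marked state and at every target of a side transition. Every state is reached in fewer than 2r a-steps from the start of a run.

**Trials.** If q ≥ 3, call all ambiguous states *anchored*. If q = 2, only the exceptional states are anchored. Select as many candidates as there are anchored states, preferring those entered by the most side transitions. These are the *anchors*. There are enough candidates by (T4) and (T6).

Match anchors to anchored states by repeatedly taking an unmatched pair (α,t) that minimizes the distance from αu to t. Write α_t for the anchor of t, and τ_t for a shortest word leading from α_t u to t. The *trials* of t are

uτ_t z at α_t, for z ∈ H_t.

While more than εn anchors are unmatched, (T2) shows that their endpoints αu number at least εn/log⁵N. By (T3), the next matched pair has |τ_t| ≤ √(log n). Using (T1) for the remaining pairs gives

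Σ_t |τ_t| = O(εn log n).  (1)

**Loops.** These are used only when q = 2. Let t be ambiguous and not exceptional, with block size c. Let ρ_t be a shortest word leading from tu to t. The *loop* of t is (uρ_t)^{c+1}w at t.

**Lemma 7.** Suppose x contains all runs, trials and loops, and a machine B with at most n states passes x. Then the states of B can be named bijectively by those of A so that:

1. State t of B responds as state t of A does to a^{ℓ+2r} and to every word in H_t − {u}.
2. In every trial of t, B is in state t after uτ_t.

Proof: A state of B *holds* a block if it has that block's response to a^ℓ. Different blocks have disjoint sets of holders. The runs supply a holder for every solitary state, and this holder responds correctly to a^{ℓ+2r}.

Consider a block of size c treated by loops. If it has at most c holders, then in each loop two of the c+1 states at which u begins coincide. By determinism, the state at which w begins is also one of those c+1 states. It therefore responds correctly to both u and w. The c loops supply c distinct holders. So the block always has at least c holders, and if it has exactly c, they have the required responses.

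Call an anchor α_t *broken* if B is in different states after the initial u of two trials of t.

If α_t is not broken, all trials of t reach the same state of B after uτ_t. That state responds correctly to all of H_t. Different anchored states obtained in this way give different states of B, because their identifying sets share a separating word.

If α_t is broken, the two executions of u differ at every position. Both produce the correct outputs. Hence the block of α_t a^j has at least two holders for every j ≤ 2r. In particular, the solitary state α_t has two holders. Since α_t is guarded, some deep solitary state also has two holders, and that state is not an anchor.

Suppose f ≥ 1 anchors are broken. The ambiguous blocks fall short of their total size by at most f holders. The solitary blocks have at least f+1 extra holders. Thus B has at least n+1 states, a contradiction.

No anchor is therefore broken, and every block has exactly as many holders as members. The holders found above give the naming. ∎

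It follows that a state of B that responds to H_t as t does must be t. We say that B is *in step* when it is in the same named state as A.

**Lemma 8.** Under the hypotheses of Lemma 7, suppose B agrees with A on all a-transitions out of deep states. Let t be guarded. If a state of B responds to a^{ℓ+2r} as t does, then a^m takes it to state ta^m for every m ≥ 2r.

Proof: Choose r ≤ j ≤ 2r with ta^j solitary. After a^j, B holds the block of ta^j, so it is in that state. All subsequent a-transitions leave deep states and are correct. ∎

## Verifying the Transitions

We assemble the checking sequence in three stages. Lemma 7 does not depend on the order of the experiments. Once they all occur somewhere in the sequence, its conclusions apply throughout.

**Stage 1.** Fix a candidate o. For each state s, let π_s be a shortest word leading from ou to s. Join the following experiments by shortest paths, starting at the initial state:

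* the runs at marked states, all loops, and all trials of states that are not plain;
* for every transition (s,y) that enters a state that is not plain, or is an a-transition out of a deep state, the words uπ_s z for z ∈ H_s and uπ_s yz for z ∈ H_{sy}, all at o;
* finally, u at o.

The transitions in the second item are now called *confirmed*. All a-transitions and all confirmed transitions are called *measured*. A measured transition with a solitary target is always counted as confirmed.

**Stage 2.** To *probe* a plain state t, apply w if (t,b) is measured. Otherwise apply bu, and count (t,b) as measured. Either word begins with w.

While an unconfirmed transition remains, move to a nearest state s having one. This move uses only confirmed transitions. Let (s,y) be such a transition, and let t = sy. The state t is plain.

* If (s,y) is not measured, apply yu and count it as measured.
* If it is measured, apply y, probe t, and count (s,y) as confirmed.

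There is one additional rule. Suppose u has just been applied to measure a transition into an anchor α_t, and t has a trial outstanding. Complete that trial at once, by applying τ_t followed by u or by a probe of t, as required. The same rule applies if this probe measures another transition.

**Stage 3.** Perform the remaining trials, always moving to a nearest anchor that has one outstanding.

**Lemma 9.** The resulting word is a checking sequence for A.

Proof: Every side transition is followed by u somewhere in Stage 1 or Stage 2. Thus the word contains all runs, trials and loops. Let B have at most n states and pass the word. Name its states by Lemma 7.

Whenever u is applied at the solitary state o, B must be in o. For a transition treated in Stage 1, the words in H_s show that uπ_s takes B to s. The words in H_{sy} then show that the transition is correct. In particular, Lemma 8 applies, and B is in step at the end of Stage 1.

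We maintain three assertions during Stage 2:

1. Every confirmed transition is correct in B.
2. Every measured transition has the correct output and enters the correct block.
3. B is in step at the start of each move.

They hold initially. For the a-transitions, the second assertion follows from part 1 of Lemma 7.

A move along confirmed transitions keeps B in step. Applying yu establishes the second assertion for (s,y), and leaves B in step by Lemma 8. If the target is solitary, the transition is correct.

Next consider a probe that begins with B in the plain state t. If (t,b) was not measured, the preceding argument applies. Otherwise the b-successor of t in B responds correctly to a^{ℓ+2r}, either by the earlier measurement or by confirmation and Lemma 7. Since tb is guarded and k ≥ 2r, Lemma 8 again leaves B in step.

When a measured transition into an ambiguous state t is followed by a probe, B enters the block of t. That block is not exceptional, so the response to w shows that B enters t itself. The transition is correct, and the probe ends in step.

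Finally, in an inserted trial, B reaches t by part 2 of Lemma 7. The following word u or probe leaves it in step, as above.

Each iteration measures or confirms a transition, so Stage 2 terminates. At that point all transitions are confirmed, and B is isomorphic to A. ∎

## The Average Game

**Lemma 10.** For a typical machine, the constructed word has length O(n log n). If q ≥ 3, its length is at most (κ + O(ε) + o(1))(p−1)n log_q n.

Proof: Apart from loops, Stage 1 contains O(εn) experiments. Indeed, (T2), (T4) and (T5) bound the number of states and transitions treated there by O(εn). The sets H_t have at most two words except at exceptional states, whose total contribution is o(n). By (T1), each experiment and connecting path has length O(log n). The loops have total length O(n log n), by the sum of squares in (T4).

Consider the moves in Stage 2 or Stage 3. The set of states with work outstanding only shrinks, and each state is the destination of at most 2p moves. After this set has shrunk to at most εn states, the remaining moves cost O(εn log n).

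Let Y be this set at the last move for which it has more than εn states, if there is such a move. Up to that point, every move is no longer than the distance from its starting state to Y. By (T3), fewer than n/log¹⁰N states have distance greater than √(log n) to Y.

Except for the first, each move starts at a state tu, tw or tbu. Here t is the target of a transition just treated, or a state whose trial was just completed. Each transition and each anchored state accounts for O(1) such occasions. By (T2), any given state starts O(log⁷N) moves. The long moves before Y shrinks therefore cost o(n), and the short ones cost O(n√(log n)).

There are O(n) short probes, of total length O(εn log n). Equation (1) gives the same bound for the words τ_t. Single transition letters contribute O(n).

It remains to count the copies of u in Stages 2 and 3. There are O(n) of them for every q. When q ≥ 3, they are as follows:

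* At most (p−1)n copies measure side transitions.
* At most (β+ε)n copies end trials.
* Each trial left for Stage 3 needs one further copy at its start.

A plain anchored state has two trials. Its anchor is plain, so every side transition entering the anchor is measured in Stage 2. Each such measurement completes an outstanding trial if there is one.

By (T4) and (T6), every anchor is entered by at least one side transition. All but max(0, β+ε−0.14)n anchors are entered by at least two. Hence at most that many trials remain for Stage 3.

The total number of copies is at most ((p−1)κ + 2ε)n. Each has length (1+ε+o(1)) log_q n. ∎

**Proof of Theorem 1:** Lemma 5 gives the size of S_n.

A checking sequence and its response determine a machine up to its initial state. At most n(pq)^{L+1} members of S_n therefore have a checking sequence of length at most L. Taking L = ⌊log_{pq}(|S_n|/n²)⌋ proves part 1.

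For typical machines, use Lemmas 9 and 10. By Lemma 6 and (F1), the remaining machines contribute only O(n^{−5} · n⁴ log n) to the average. This proves part 2. Since ε can be arbitrarily small, it also proves part 3.

For fixed ε and r, the construction requires only simulation, shortest paths, shortest separating words and greedy selection. It is deterministic and runs in polynomial time. ∎

## Conclusions

Almost every reduced, strongly connected machine can be verified by one experiment whose length is proportional to that of its description. No reset or randomness is needed, and every implementation with no more states is covered. With at least three outputs, the length is below the bound conjectured in [5].

We have not determined the exact leading constant. For q ≥ 3, the ratio L_n/log₂|S_n| lies asymptotically between 1/log₂(pq) and κ/log₂q. For q = 2, we have not shown that it is at most 1. Nor does the argument give a deterministic polynomial construction for every machine, since it relies on a large supply of solitary states.
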